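# Mean-Square Local Minima of Witsenhausen's Problem Are Globally Optimal to All Orders When Control Is Cheap and the State Is Volatile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Witsenhausen's problem as a leader-follower game when the standard deviation $\sigma$ of the state is large and the control weight $k^2$ satisfies $\varepsilon/\sigma\le k\le\sigma^{-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. This range contains the classical case $k\sigma=1$, where local minima in the uniform norm can be worse than the optimum by an unbounded factor. We prove that every local minimum in the mean-square norm has a cost within $O(\sigma^{-n})$ of the global optimum, for every $n$. Nothing is assumed about its shape or symmetry. Outside a set of states of negligible probability, it is necessarily a slopey quantizer with an explicit, nearly constant step. As a consequence, best response iteration with arbitrarily small random experiments attains the same accuracy in the limit, almost surely and from every initial strategy.

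## I. Introduction

Witsenhausen's counterexample [1] is a two-stage linear-quadratic-Gaussian team problem in which the first action both moves the state and signals it to the second controller. Linear strategies can be worse than quantizers by an unbounded factor [2], and the better of the two kinds comes within a constant factor of the optimum [3]. The cost is not convex in the first controller's strategy, and good strategies have mostly been found by numerical search [4]–[8]. Quite different methods return the same kind of function: a staircase with gently rising steps, known as a *slopey quantizer*.

A good deal is now known about global minimizers. Wu and Verdú [9] recast the problem as a minimization over action distributions in Wasserstein space, and showed that optimal strategies are strictly increasing. Lu and Li [10] found the exact parameter region in which linear strategies are optimal. At $k=0.2$, $\sigma=5$, Quartz, Shevchenko, De Sterck and Liu [11] gave a computer-assisted proof that optimal strategies are staircases near the origin, and enclosed the optimal cost very tightly. Etesami and Touri [12] ruled out closed forms for nonlinear optimal strategies. They also review recent work that establishes infinitely many jumps and computes the optimum to a prescribed tolerance (see [13] for an earlier approximation theorem). These results do not say how good a strategy is when all we know is that no small change improves it.

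The closest work on that question is by Ajorlou and Jadbabaie [14]. For $k\sigma$ of order one and large $\sigma$, they constructed equilibria of a leader-follower game near finite Lloyd–Max quantizers and proved that these are local minima in the uniform norm. For $k\sigma=1$, the best of them is asymptotically within a factor $27.8$ of the optimum. The worst is off by an unbounded factor, which suggests that local optimality says little about performance.

We show that the opposite is true when distance is measured in mean square, the metric of the control cost itself and of the formulation in [9]. For $\varepsilon/\sigma\le k\le\sigma^{-\varepsilon}$, the excess cost of *every* mean-square local minimum vanishes faster than any power of $1/\sigma$. The proof also gives a verification theorem for this regime: an equilibrium has this accuracy as soon as it satisfies one second-order inequality and one condition at infinity.

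The main idea is that the tail of a strategy controls its center. At any equilibrium, the leader's loss at a state equals an average of her losses at more extreme states, plus a term measuring the follower's confusion there. That term is negligible at a wide jump. Steps that are too wide must therefore grow outward until the staircase ends. But a strategy that stops following the state can be improved by a change that is small in mean square. This argument fixes the step size. A contraction argument then shows that, to every order, the shape of a step is a function of its location that is the same for all local minima. The global minimizer is one of them, so no separate lower bound on the optimal cost is needed.

The main difficulty is that a local minimum comes with no structure and no useful bound on its cost. It might have continuous stretches, rarely used actions, or steps of very different sizes. We exclude these by combining the identity above with the second-order inequality. Both of our necessary conditions have precedents. The change in the tail is a variant of the one used against linear strategies in [10], and resembles the neologisms of cheap talk [15]. For a single jump, the second-order inequality is the comparison of transport curvature with the gain from refitting the estimator in [11].

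## II. Model

The leader observes $X\sim N(0,\sigma^2)$, whose density we denote by $w$, and plays $U=f(X)$ with $f\in L^2(w)$. The follower observes $Y=U+Z$, where $Z\sim N(0,1)$ is independent of $X$. Her best response is $g(y)=\mathbb E[U\mid Y=y]$, and the resulting cost is

$$J(f)=k^2\,\mathbb E(X-U)^2+\mathbb E(U-g(Y))^2. \tag{1}$$

Up to the factor $1-r_L$, this is the cost in [14] with $k^2=r_L/(1-r_L)$. Its infimum $J^*$ is attained [1, Theorem 1].

We call $f$ a *mean-square local minimum* if it minimizes $J$ on some ball of $L^2(w)$ centered at $f$. The radius may be arbitrarily small and may depend on $f$, $k$ and $\sigma$. Throughout, $\varepsilon\in(0,1)$ is fixed and

$$\varepsilon/\sigma\le k\le\sigma^{-\varepsilon}. \tag{2}$$

Let $\phi$ be the standard normal density and $\phi_u(y)=\phi(y-u)$. Let $p$ be the density of $Y$ and $v(y)=\operatorname{Var}(U\mid Y=y)=g'(y)$. The risk of an action and the leader's least loss against $g$ are

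$$V(u)=\mathbb E(g(u+Z)-u)^2,\qquad \Psi(x)=\min_u\{k^2(x-u)^2+V(u)\}. \tag{3}$$

Asymptotic notation refers to $\sigma\to\infty$ and is uniform in $k$ satisfying (2) and in the strategies considered. We write $\tilde O(a)$ for a quantity bounded in absolute value by $\sigma^{o(1)}a$. A quantity is *negligible* if it is $O(\sigma^{-n})$ for every $n$. Put

$$L=\ln\sigma,\quad h=\sqrt{\ln(1/k)}\asymp\sqrt L,\quad \Lambda=\sqrt L\ln L,\quad \Lambda_1=\sqrt L\ln^2L,\quad R=\sigma\Lambda .$$

A statement holds *in the core* if, for every fixed $A$, it holds uniformly for states $|x|\le AR$, with constants that may depend on $A$ and $\varepsilon$. In the core, $w=e^{-O(\Lambda^2)}$, and $w$ changes by a factor $\sigma^{o(1)}$ over a distance $O(\sigma)$. The probability of $|X|>R$ is negligible.

## III. Stable Equilibria

We call $f$ a *stable equilibrium* if it has the following three properties.

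**Property 1.** The strategy $f$ is nondecreasing and right-continuous, and for every $x$ both $f(x-)$ and $f(x+)$ attain the minimum in (3).

We say that these two actions are *used at* $x$. The next property says that the players cannot gain by moving a little probability from one used action to another.

**Property 2.** If $u<u'$ are used at $x\le x'$ respectively, then

$$\int\frac{\big[(g-u)\phi_u+(u'-g)\phi_{u'}\big]^2}{p}\,dy\le\frac{k^2(u'-u)}{\min_{[x,x']}w}. \tag{4}$$

**Property 3.** Both $\limsup_{x\to+\infty}f(x)/x$ and $\limsup_{x\to-\infty}f(x)/x$ exceed $1-1/(4L)$.

**Lemma 1.** For large $\sigma$, every mean-square local minimum agrees almost everywhere with a stable equilibrium.

*Proof.* See the appendix. ∎

To describe these equilibria, we need the estimation cost of two actions at distance $\Delta$ with weights $m$ and $m'$:

$$I(m,m',\Delta)=\Delta^2\!\int\frac{mm'\phi_0\phi_\Delta}{m\phi_0+m'\phi_\Delta}\,dy=\Delta\,\phi(\Delta/2)\!\int\frac{mm'\,e^{-z^2/(2\Delta^2)}}{me^{-z/2}+m'e^{z/2}}\,dz. \tag{5}$$

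Let $M(\Delta)=I(1,1,\Delta)$. As $\Delta\to\infty$, the second expression gives

$$M\sim\pi\Delta\,\phi(\Delta/2),\qquad M'\sim-\Delta M/4,\qquad M''\sim\Delta^2M/16. \tag{6}$$

For $m\sim m'$ it also gives $\partial_1I\sim\partial_2I\sim M/2$, $\partial_3I\sim mM'$ and $\partial_3^2I\sim mM''$. A further derivative in $m$ or $m'$ contributes a factor $O(1/m)$.

Define $\mathcal E(\Delta)=k^2\Delta^2/12+M(\Delta)$. Let $\Delta_*$ be its largest critical point and $\mathcal E_*=\mathcal E(\Delta_*)$. By (6), $\Delta_*$ exists for small $k$, and

$$\Delta_*\sim4h,\qquad M(\Delta_*)\sim\tfrac23k^2,\qquad \mathcal E_*\sim\tfrac43k^2\ln(1/k). \tag{7}$$

**Theorem 1.** Assume (2), with $\sigma$ sufficiently large. On $[-R,R]$, every stable equilibrium $f$ is a slopey quantizer with the following features.

i) Its jumps have height $\Delta_*+O(k^{1/3})$ and occur at intervals of length $\Delta_*+O(k^{1/3})$.

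ii) Each jump point $b$ is within $O(k^{1/3})$ of $\frac12(f(b-)+f(b+))$.

iii) Between jumps, $f$ is smooth with slope $k^2(1+O(k^{1/3}))$.

Moreover, $J(f)=\mathcal E_*+O(k^{7/3})$.

*Proof.* See the appendix. ∎

## IV. Local Minima and Global Performance Guarantees

The costs of stable equilibria agree with one another far more closely than Theorem 1 indicates. This is our main result.

**Theorem 2.** For every $\varepsilon\in(0,1)$ and $n\in\mathbb N$ there is $\sigma_0(\varepsilon,n)$ such that the following holds. If $\sigma\ge\sigma_0$ and $\varepsilon/\sigma\le k\le\sigma^{-\varepsilon}$, then every mean-square local minimum $f$, and more generally every stable equilibrium, satisfies

$$J(f)\le J^*+\sigma^{-n}. \tag{8}$$

*Proof.* See the appendix. ∎

Theorem 1 applies to a global minimizer and gives $J^*\sim\frac43k^2\ln(1/k)$. Hence the relative error is negligible too.

The choice of norm matters. The uniform-norm local minima of [14] satisfy $\limsup_{x\to\infty}f(x)/x\le3r_L$, so they violate Property 3. The one with $51$ levels has a control cost bounded away from zero when $k\sigma=1$, while $J^*\to0$.

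Theorem 2 also yields a guarantee for learning. Let $\mathcal Bf$ be the leader's best response to the follower's best response to $f$, with ties resolved toward the smaller action. Let $\xi_0,\xi_1,\dots$ be i.i.d. elements of $L^2(w)$ whose law has a support containing some ball around $0$. The $\xi_i$ may be confined to an arbitrarily small ball. *Best response iteration with experiments* is the process

$$f_{i+1}=\begin{cases}\mathcal B(f_i+\xi_i)&\text{if }J(f_i+\xi_i)<J(f_i),\\ \mathcal Bf_i&\text{otherwise.}\end{cases}$$

**Corollary 1.** Under the assumptions of Theorem 2:

i) For every $f_0\in L^2(w)$, almost surely $\lim_iJ(f_i)\le J^*+\sigma^{-n}$.

ii) If the iterates of $\mathcal B$ converge to $f$ in $L^2(w)$ from every point of some neighborhood of $f$, then $f$ satisfies (8).

*Proof.* See the appendix. ∎

## V. Best Response Analysis

In this section $f$ is a stable equilibrium, (2) holds and $\sigma$ is large. All proofs are in the appendix. Define

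$$F(x)=2\,\mathbb E\big[(v(Y)-1)(U-g(Y));\,X>x\big],\qquad \mathcal A\Psi(x)=\frac1{w(x)}\int_x^\infty\Psi\,|w'| . \tag{9}$$

For $x<0$, the last integral is taken over $(-\infty,x]$ instead. Thus $\mathcal A$ averages over the states beyond $x$. The quantity $F(x)$ is the rate at which the estimation cost falls when all actions to the right of $x$ are moved outward together.

**Lemma 2.** For all $x$ and $y$, and an absolute constant $C$,

$$F(x)=2k^2\,\mathbb E[U-X;\,X>x]=w(x)\big(\Psi(x)-\mathcal A\Psi(x)\big), \tag{10}$$

$$|F(x)|\le C\,\mathbb P\big(\{X>x\}\,\triangle\,\{Y>y\}\big)^{1/2}. \tag{11}$$

In particular, $F\le w\Psi$, and $F/w$ is negligible at any jump in the core of height greater than $\Lambda_1$.

We first bring Property 3 in from infinity, and then bound the risk of used actions.

**Lemma 3.** For every $x$, $\sqrt{\Psi(x)}\le k(16\sigma/\varepsilon+|x|/L)$. Hence $f(x)-x=O(\sigma)$ in the core.

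**Lemma 4.** Every action $u$ used in the core satisfies $p(u)\ge e^{-O(\Lambda^2)}$ and $V(u)=O(\Lambda^2)$.

The next lemma is a maximum principle. When risks are small, $\Psi$ has deep valleys, so its highest peak stands well above its average. By (10), the jump at that peak must be short. For fixed $A\ge1$, put

$$\omega(x)=\exp\big(-\sqrt L\,(|x|-AR)_+/\sigma\big),\qquad \kappa(x)=\frac{\sigma^2}{\sigma+|x|}.$$

**Lemma 5.** Let $b$ maximize $\omega\Psi$, suppose the maximum is at least $k^2$, and write $\Psi(b)=k^2D^2$. Then $|b|\le(A+1)R$. Suppose also that $D=O(\kappa(b))$, and that $V\le\Psi(b)/100$ at every action used within distance $\kappa(b)\sqrt{\ln L}$ of $b$. Then, for a constant $c>0$,

$$f(b-)<b<f(b+),\qquad F(b)\ge c\,w(b)\Psi(b),\qquad D\le f(b+)-f(b-)\le\Lambda_1 .$$

**Corollary 2.** Let $s\ge\Lambda_1$. If $V=O(k^2s^2)$ at all actions used in the core, then $\Psi=O(k^2s^2)$ in the core.

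With Lemma 4, this gives $\Psi=O(\Lambda^2)$ in the core. Therefore the hypothesis

$$f(x)-x=O(s)\ \text{ in the core},\qquad \Lambda_1\le s\le\min\{\sigma,\Lambda/k\}, \tag{12}$$

holds with $s=\min\{\sigma,\Lambda/k\}$. Property 2 now forces quantization.

**Lemma 6.** Assume (12).

i) Two actions used in the core differ either by $\tilde O(k^2s)$ or by at least $h$. Hence the core splits into cells $[b_j,b_{j+1})$ of length $O(s)$. On each cell $f$ varies by $\tilde O(k^2s)$, and at each threshold $b_j$ it jumps by at least $h$.

ii) If $u$ is an action of cell $j$ and $|y-u|\le h/3$, then $g(y)=u+o(1)$, and cell $j$ has posterior probability $1-o(1)$ given $Y=y$.

Some cells could still have very small probability. The next estimate does not depend on these probabilities.

**Lemma 7.** Assume (12). Let $b$ be a threshold in the core, $u=f(b-)$ and $u'=f(b+)$. Then

$$\int(g-u)_+^2\,\phi_u+\int(u'-g)_+^2\,\phi_{u'}\le L^{o(1)}k\sqrt{\Psi(b)}.$$

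If $\Delta=u'-u\le\Lambda_1$, then also $F(b)=\tilde O\big(s\,w(b)e^{-\Delta^2/8}\big)$.

Write

$$\ell_j=b_{j+1}-b_j,\qquad \Delta_j=f(b_j+)-f(b_j-),\qquad \beta_j=b_j-\tfrac12\big(f(b_j-)+f(b_j+)\big).$$

**Lemma 8.** In the core, $\Delta_j\sim\ell_j\sim\Delta_*$ and $\beta_j=o(h)$. Used actions have risk $o(k^2L)$, and $f$ varies by $\tilde O(k^2)$ on each cell.

For the finer analysis, put $\eta=\sqrt k$, $w_j=w(b_j)$, $t_j=b_j/\sigma$ and $\delta_j=\Delta_j-\Delta_*$. Describe the shape of a step by

$$f(b_j+\theta\ell_j)=f(b_j+)+k\eta\,\varphi_j(\theta),\qquad 0\le\theta\le1,$$

with the left limit taken at $\theta=1$. We regard $\varphi_j$ as a bounded Borel function vanishing at $0$, with the supremum norm. Then

$$\ell_j=\ell_j^0+k\eta\,\varphi_j(1),\qquad \ell_j^0=\tfrac12(\Delta_j+\Delta_{j+1})+\beta_{j+1}-\beta_j. \tag{13}$$

Let $z_j=(\delta_j,\beta_j,\varphi_j)$ and $\zeta_j=t_j/(\eta\sigma)$. The *local data* at $j$ are $\mathbf z_j=(\zeta_j,(z_{j+i})_{|i|\le L})$. By (2) and Lemma 8, $\zeta_j$ and $\varphi_j$ are $\tilde O(\eta)$.

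Let $\mathcal D$ be the set of all data with $|\zeta|,\|\varphi_i\|\le1$ and $|\delta_i|,|\beta_i|\le L^{-1/2}$. A function on $\mathcal D$ is *regular* if it is determined by $k$ and $\sigma$ alone, is smooth, and has derivatives of each fixed order, including order zero, that are $\tilde O(1)$.

Define

$$H_j=\frac{\mathcal A\Psi(b_j)-\mathcal E_*}{k^2},\qquad K_j=\frac1{k^2w_j}\int_{b_j}^{b_{j+1}}(\Psi-\mathcal E_*)\,w .$$

With $I_j=I(\ell^0_{j-1},\ell_j^0,\Delta_j)$ and $V_j^0=\partial_2I_j+\partial_1I_{j+1}$, consider the explicit regular functions

$$\begin{aligned}
G_1&=(\Delta_j/2-\beta_j)^2+k^{-2}\big(V_j^0+\partial_3I_j-\mathcal E_*\big),\\
G_2&=(V_j^0-V_{j-1}^0)/(2k^2\Delta_j),\\
G_3&=\tfrac13(\Delta_j/2-\beta_j)^3+\tfrac13(\Delta_{j+1}/2+\beta_{j+1})^3+k^{-2}\ell_j^0\big(V_j^0-\mathcal E_*\big).
\end{aligned}$$

They involve only $\delta_{j+i}$ and $\beta_{j+i}$ for $|i|\le2$.

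**Lemma 9.** In the core, $\delta_j$ and $\beta_j$ are $o(L^{-1/2})$, and $f$ is smooth on each cell with slope $k^2(1+\tilde O(k))$. Moreover,

$$H_j=G_1+\eta\rho_1,\qquad \beta_j=G_2+\eta\rho_2,\qquad K_j=G_3+\eta\rho_3,\qquad \varphi_j=\eta\rho_4, \tag{14}$$

$$w_jH_j-w_{j+1}H_{j+1}=\sigma^{-1}w_j\big(t_jK_j+\sigma^{-1}\rho_5\big), \tag{15}$$

where each $\rho_i$ is a regular function of $\mathbf z_j$ plus a negligible term.

**Lemma 10.** In the core, $z_j=\tilde O(\eta)$.

Finally, call a polynomial *universal* if it depends on $k$ and $\sigma$ but not on $f$, its degree is bounded independently of $k$ and $\sigma$, and its coefficients are $\tilde O(1)$. The coefficients may be vector-valued. A sequence $(a_j)$, defined for every stable equilibrium, belongs to $\mathcal U_n$ if $a_j=P(t_j)+\tilde O(\eta^n)$ in the core for some universal $P$.

**Lemma 11.** For every $n\ge0$, $(z_j)\in\eta\,\mathcal U_n$. There is a number $\mu_n=\mu_n(k,\sigma)$, independent of $f$, such that

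$$J(f)=\mathcal E_*+k^2\mu_n+\tilde O(\eta^{n+1}).$$

## VI. Conclusions

For $\varepsilon/\sigma\le k\le\sigma^{-\varepsilon}$ and large $\sigma$, mean-square local optimality in Witsenhausen's problem implies global optimality up to an error smaller than every power of $1/\sigma$. The expansion behind this result leaves the position of the grid of thresholds free, and we have not shown that every local minimum is exactly optimal. We have not computed $\sigma_0$, so nothing is claimed at $k=0.2$, $\sigma=5$. Corollary 1 gives no rate of convergence, and escaping a poor equilibrium through its tail may take very long.

## Appendix

**Remark 1.** We use the following facts repeatedly. For an event $S$ of positive probability determined by $X$, put

$$p_S(y)=\mathbb E[\phi(y-U);S],\qquad g_S(y)=\mathbb E[U\mid Y=y,S],\qquad \Gamma_S=\sqrt{2\ln(1/p_S)}.$$

We omit $S$ when it is the whole space. Differentiation gives $p_S'/p_S=g_S-y$ and $g_S'=\operatorname{Var}(U\mid Y=y,S)$. Since $\mathbb E[e^{Z^2/2}\mid Y=y,S]\le1/p_S(y)$, Jensen's inequality gives, as in [16],

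$$|g_S(y)-y|\le\Gamma_S(y),\qquad 0\le g_S'\le\Gamma_S^2,\qquad |\Gamma_S'|\le1. \tag{16}$$

In particular,

$$|g(y)-u|\le\Gamma(u)+2|y-u|\quad\text{for all }u,y. \tag{17}$$

Thus $V$ is smooth, and $V'(u)=2\,\mathbb E[(g(u+Z)-u)(v(u+Z)-1)]$.

By (3), $\sqrt\Psi$ is $k$-Lipschitz and $\Psi-k^2x^2$ is concave. Under Property 1, $|f(x\pm)-x|\le\sqrt{\Psi(x)}/k$, so $f$ grows at most linearly, and

$$\Psi'(x\pm)=2k^2(x-f(x\pm))=V'(f(x\pm)). \tag{18}$$

Given a point $b$, let the subscripts $+$ and $-$ refer to $\{X>b\}$ and $\{X\le b\}$. Put $q=p_+/p$ and $\lambda=g_+-g_-$. Then

$$q'=q(1-q)\lambda,\qquad v\ge q(1-q)\lambda^2,\qquad F(b)=2\int p\,(v-1)\,q'. \tag{19}$$

Properties 1–3 are preserved by reflection, so we treat nonnegative states whenever the other case is symmetric.

***Proof of Lemma 1.*** Keep $g$ fixed. If some rational $u$ were strictly better than $f(x)$ in (3) on a set of positive measure, switching to $u$ on a small subset would lower the cost. So $f(x)$ attains the minimum for almost every $x$. Adding the optimality inequalities at two states shows that minimizers are nondecreasing in $x$. Property 1 follows by taking the right-continuous version and using the continuity of $V$.

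For Property 2, let $\chi$ be smooth with compact support, and let $\Phi_\sigma$ be the distribution function of $X$. For small $|\tau|$, put $T_\tau=\Phi_\sigma^{-1}(\Phi_\sigma+\tau\chi)$ and $f_\tau=f\circ T_\tau^{-1}$. Then $f_\tau\to f$ in $L^2(w)$ as $\tau\to0$. The variable $T_\tau^{-1}(X)$ has density $w+\tau\chi'$, so $\mathbb Ef_\tau(X)^2$ is affine in $\tau$. Integration by parts and differentiation give

$$\mathbb E[Xf_\tau(X)]=\sigma^2\!\int w(T_\tau)\,df,\qquad \partial_\tau^2\,w(T_\tau)\big|_{\tau=0}=-\frac{\chi^2}{\sigma^2w}.$$

Let the follower play $g+\tau\xi$, with $\xi$ bounded and compactly supported. The cost of this pair has a local minimum at $\tau=0$. Its coefficient of $\tau^2$ is therefore nonnegative:

$$k^2\!\int\frac{\chi^2}{w}\,df+\int p\,\xi^2-2\int\xi\,r\ge0,\qquad r(y)=\int(f(x)-g(y))\,\phi(y-f(x))\,\chi'(x)\,dx .$$

Let $\chi$ rise from $0$ to $1$ on a short interval adjacent to $x$, on the side where $f$ tends to $u$, and return to $0$ in the same way at $x'$. As these intervals shrink, $r$ tends to $(u-g)\phi_u-(u'-g)\phi_{u'}$. The upper limit of the first term is at most the right side of (4). Taking $\xi$ to be the limit of $r/p$, restricted to larger and larger compact sets, proves (4).

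Suppose Property 3 fails at $+\infty$, and let $\alpha=1/(10L)>1/\sigma$. Then $f(x)\le(1-2\alpha)x$ for all large $x$. For large $t$, let the leader play $x$ when $x>t$, and let the follower play $y$ when $y>(1-\alpha)t$, with no other changes. At a state $x\le t$, the loss rises by at most $\mathbb E[Z^2;Z>\alpha t]$, which is $o(\mathbb P(X>t))$ as $t\to\infty$. At a state $x>t$, the old loss is at least $4k^2\alpha^2t^2$. By (17), the new loss is at most

$$1+\mathbb E\big[(g(x+Z)-x)^2;\,Z\le-\alpha x\big]\le2 .$$

The cost therefore falls for all large $t$, while the new strategy tends to $f$ in $L^2(w)$. This contradicts local optimality. ∎

***Proof of Lemma 2.*** The formula for $V'$ and (18) give

$$F(x)=-\mathbb E[V'(U);X>x]=2k^2\,\mathbb E[U-X;X>x]=-\int_x^\infty\Psi'w .$$

The variable $(v(Y)-1)(U-g(Y))$ has conditional mean zero given $Y$, so $F(-\infty)=0$. Integration by parts on the appropriate half-line proves (10).

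For the same reason, we may replace $\mathbf 1_{X>x}$ by $\mathbf 1_{X>x}-\mathbf 1_{Y>y}$ in (9). The variables $U-g(Y)=\mathbb E[Z\mid Y]-Z$ and $v(Y)\le\mathbb E[Z^2\mid Y]$ have fourth moments bounded by absolute constants. Hölder's inequality gives (11). At a jump of height $\Delta$, take $y$ to be its midpoint. Then $|F|=O(e^{-\Delta^2/16})$, which proves the last assertion. ∎

***Proof of Lemma 3.*** Let $D(x)=16\sigma/\varepsilon+x/L$. Suppose $\Psi(x_0)>k^2D^2$, where $x_0\ge0$ and $D=D(x_0)$. By (3), $V\ge\frac34k^2D^2$ on $S=[x_0-D/2,\,x_0+D/2]$. We first show that actions near $x_0$ are very rare, using an exponential weight in the manner of Agmon [17].

Let $\alpha=kD/8$, $\chi(u)=e^{-\alpha|u-x_0|}$ and $W=U-g(Y)$. From $W^2\le2Z^2+2\,\mathbb E[Z^2\mid Y]$ and Jensen's inequality,

$$\mathbb E[e^{W^2/16}\mid Y]\le\mathbb E[e^{Z^2/4}\mid Y].$$

The values $\chi(U)$ and $\chi(Y)$ differ by a factor of at most $e^{\alpha|Z|}$. The Jensen and Cauchy–Schwarz inequalities now give

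$$\begin{aligned}\mathbb E[e^{V(U)/32}\chi(U)]&\le\mathbb E[e^{W^2/16}\chi(Y)]^{1/2}\,\mathbb E[e^{\alpha|Z|}\chi(U)]^{1/2}\\&\le\mathbb E[e^{Z^2/4+\alpha|Z|}]\,\mathbb E\chi(U)\le3e^{\alpha^2}\,\mathbb E\chi(U).\end{aligned}$$

Since $kD\ge16$, we have $e^{V/32}\ge6e^{\alpha^2}$ on $S$. Hence $\mathbb E[\chi(U);U\in S]\le\mathbb E[\chi(U);U\notin S]\le e^{-\alpha D/2}$, and

$$\mathbb P(|U-x_0|\le D/4)\le\nu:=e^{-kD^2/32}.$$

Note that $kD^2\ge\varepsilon D^2/\sigma$, whereas $\ln\big(D/(k^2w(x_0+1))\big)=O(L^2D^2/\sigma^2)$. Thus, uniformly in $x_0$,

$$D\sqrt\nu=o\big(k^2w(x_0+1)\big). \tag{20}$$

We claim that $f(x_0)<x_0-D/4$. Otherwise, write $\{U>x_0\}=\{X>b\}$ up to a null set. Since $\mathbb P(x_0<X<x_0+1)>\nu$, we have $b\le x_0+1$ and $\mathbb P(X>b)\ge w(x_0+1)-\nu$. Inequality (11) with $y=x_0$ gives $F(b)=O(\sqrt\nu)$. On the other hand, $\mathbb E[X\mid X>b]\le x_0+1+\sigma$, so (10) gives

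$$F(b)\ge2k^2\big[(D/4-\sigma-1)\,\mathbb P(X>b)-D\nu/4\big].$$

This contradicts (20) and proves the claim.

By (18), wherever $x\ge0$ and $\Psi>k^2D(x)^2$, we have $\Psi'>k^2D(x)/2>(k^2D(x)^2)'$ almost everywhere. So the inequality $\Psi>k^2D(x)^2$ persists for all $x\ge x_0$. Then $f(x)<x-x/(4L)$ for all such $x$, contrary to Property 3. ∎

***Proof of Lemma 4.*** By Lemma 3, $p(y)\ge\mathbb P(|X-y|\le1)\,e^{-O(\sigma^2)}$ in the core, so $\Gamma=O(\sigma)$ there. Let $u$ be used at $x$, and let $S=[u-\Lambda,u+\Lambda]$. By (17) and Lemma 3, there are actions $u''<u<u'$, used within distance $O(\sigma)$ of $x$, with $g(S)\subset[u'',u']$.

Both terms in the bracket of (4) are nonnegative where $g$ lies between the two actions. Applying (4) to $(u'',u)$ and to $(u,u')$, we obtain

$$\int_S\frac{(g-u)^2\phi_u}{\psi}\le N,\qquad\text{where }\psi=p/\phi_u\ \text{ and }\ N=e^{O(\Lambda^2)}.$$

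If $\psi(u)\ge e^{-\Lambda^2}/N$, the bound on $p(u)$ holds. Suppose not. Since $\psi'/\psi=g-u$, the integrand equals $4\phi_u\,[(\psi^{-1/2})']^2$. By the Cauchy–Schwarz inequality, $\psi^{-1/2}$ differs on $S$ from $\psi(u)^{-1/2}$ by at most $\frac12(Ne^{\Lambda^2})^{1/2}$. Therefore $\psi\le4e^{-\Lambda^2}/N$ on $S$, and

$$\int_S(g-u)^2\phi_u\le4e^{-\Lambda^2}.$$

With (17), this makes $V(u)$ negligible. By (16), $V'(u)=O(\sigma^2)\sqrt{V(u)}$ is negligible too, and by (18) so are $x-u$ and $\Psi(x)$. As $\sqrt\Psi$ is $k$-Lipschitz, $|f(x')-x'|\le2$ for $|x'-x|\le1$. Hence $p(u)\ge c\,w(x)=e^{-O(\Lambda^2)}$ in this case as well. The bound on $V(u)$ follows from (17). ∎

***Proof of Lemma 5.*** By Lemma 3, $\omega\Psi$ is negligible for $|x|\ge(A+1)R$, which locates $b$. Take $b\ge0$ and write $\kappa=\kappa(b)$. Within distance $2\kappa\sqrt{\ln L}$ of $b$, we have $|(\ln\omega)'|=O(1/(\kappa\ln L))$. Indeed, $\omega=1$ there if $b\le R/2$, and $\kappa\le2\sigma/\Lambda$ otherwise. Consequently,

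$$\Psi(x)\le(1+o(1))\Psi(b)\quad\text{for }|x-b|\le2\kappa\sqrt{\ln L}. \tag{21}$$

Maximality and (18) give $b-f(b-)\ge-o(D)$ and $f(b+)-b\ge-o(D)$. The hypothesis on $V$ gives $|b-f(b\pm)|\ge0.99D$. So $f(b-)<b<f(b+)$, and the jump is at least $D$.

Let $\gamma=1/\ln L$. Since $|(\ln\omega)'|\le\gamma|(\ln w)'|$, we have

$$\Psi(x)\le\Psi(b)\,(w(b)/w(x))^\gamma\quad\text{for }x\ge b.$$

The average of the right side under $\mathcal A$ at $b$ is $\Psi(b)/(1-\gamma)$.

We improve this bound on a set of fixed weight. If $|x-b|\le\kappa\sqrt{\ln L}$, then $|f(x)-x|\le1.1D$ by (21). By (3), $\Psi\le\Psi(b)/2$ within distance $D/2$ of $f(x)$. Thus $\Psi\le\Psi(b)/2$ on at least a quarter of $[x-2D,x+2D]$. With $T=\kappa+4D\asymp\kappa$, the same inequality holds on at least an eighth of $[b+T,b+2T]$. On that interval, $|w'(x)|/w(b)\ge c/\kappa$. Therefore

$$\mathcal A\Psi(b)\le\big(1/(1-\gamma)-c'\big)\Psi(b)$$

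for a constant $c'>0$. Now (10) gives $F(b)\ge c\,w(b)\Psi(b)$. Since $\Psi(b)\ge k^2$ is not negligible, Lemma 2 shows that the jump is at most $\Lambda_1$. ∎

***Proof of Corollary 2.*** We first show that $\sqrt{\Psi(x)}/k=O(\kappa(x)+s)$ in the core. Suppose that this quantity exceeds a sufficiently large multiple of $\kappa(x)+s$. There are used actions $u$ on both sides of $x$ within distance $O(\sigma)$, and $\Psi(u)\le V(u)<\Psi(x)$ at each. So $\Psi$ has a local maximum $b'$ between them, with $\Psi(b')=k^2D'^2\ge\Psi(x)$ and $\kappa(b')\asymp\kappa(x)$.

By (18), $f(b'-)\le b'-0.9D'$ and $f(b'+)\ge b'+0.9D'$. Take $b'\ge0$. Since $\mathbb E[X-b'\mid X>b']\le2\kappa(b')$, (10) gives

$$F(b')\ge2k^2\big(0.9D'-2\kappa(b')\big)\,\mathbb P(X>b')\ge k^2w(b').$$

The jump at $b'$ exceeds $\Lambda_1$, so this contradicts Lemma 2.

Now fix $A$. If $\max\omega\Psi<k^2$, there is nothing to prove. Otherwise take $b$ and $D$ as in Lemma 5. If $D/s$ exceeded a large constant, the first step would give $D=O(\kappa(b))$. Lemma 5 would then apply and give $D\le\Lambda_1\le s$, a contradiction. So $D=O(s)$, and $\Psi\le k^2D^2$ on $[-AR,AR]$. ∎

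***Proof of Lemma 6.*** By (12) and monotonicity, in the core

$$\mathbb P(|U-y|\le\Lambda_1)=\tilde O(s\,w(y)),\qquad p(y)=\tilde O(s\,w(y)). \tag{22}$$

For used actions $u<u'\le u+L$, let $r$ be the bracket in (4). Then

$$\int_{|y-u|\le L}r^2=\tilde O\big(k^2s\,(u'-u)\big),\qquad\text{and}\qquad k^2s=\tilde O(k). \tag{23}$$

i) Suppose $u'-u=2a<h$, and move the origin to $(u+u')/2$. For $y>0$,

$$r(y)=2\phi(y)\,e^{-a^2/2}\sinh(ay)\,\big[a\coth(ay)-g(y)\big].$$

Let $t=1/(1+a)$. Because $g$ is nondecreasing, the last factor is decreasing, and it drops by at least $c/t$ between $2t$ and $3t$. Its absolute value is therefore at least $c/(2t)$ throughout $[t,2t]$ or throughout $[3t,4t]$. It follows that

$$\int_0^4r^2\ge c'a^2e^{-a^2}/(1+a).$$

By (23), $ae^{-a^2}=\tilde O(k^2s)$. Since $e^{-a^2}\ge k^{1/4}$, we first get $a=o(1)$, and then $a=\tilde O(k^2s)$. The description of the cells follows from monotonicity and (12).

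ii) Let $u'$ be the largest used action in $[u,u+L]$. For $|y-u|\le h$, Lemma 4 and (16) give $p(y)\ge e^{-O(\Lambda^2)}$. Actions beyond $u+L$ then contribute negligibly to the posterior mean, so $(g(y)-u')_+$ is negligible.

Put $y_1=u+h/2$. If $u'>u$ and $g(y_1)>u$, then on $[y_1,y_1+1]$ we have $r\ge(g(y_1)-u)\,\phi(h/2+1)$ up to a negligible term. In every case, (23) gives $(g(y_1)-u)_+=\tilde O(k^{3/8})$. The symmetric bound holds at $u-h/2$.

Thus $g=u+o(1)$ on $[u-h/2,u+h/2]$, and the integral of $v=g'$ over this interval is $o(1)$. On each side of $u$ there is then a point $y$, at distance between $h/3$ and $h/2$, where $\mathbb E[(U-u)^2\mid Y=y]=o(1)$. At these two points, the other cells have posterior probability $o(1)$. By (19), $\mathbb P(X>b\mid Y=y)$ is nondecreasing in $y$ for each $b$, so the same holds between the two points. ∎

***Proof of Lemma 7.*** By symmetry, it suffices to bound the first integral. Note that $\Psi(b)\ge k^2h^2/4$.

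Suppose first that $\Delta>\Lambda_1$. For $|y-u|\le\Delta/4$, Lemma 4 gives $\Gamma(y)\le\Delta/2$. Hence

$$(g(y)-u)_+\le\Delta\,\phi(3\Delta/4)\,e^{\Delta^2/8},$$

which is negligible. By (17), the other values of $y$ also contribute negligibly.

Now let $\Delta\le\Lambda_1$, and use the notation of (19). Let $q(y_0)=\frac12$, $p_0=p(y_0)$ and $t=y_0-u$. By Lemma 6, both $t$ and $u'-y_0$ lie in $[h/3,\Delta]$. By Lemma 4 and (16),

$$\Delta\le\lambda(y)=O(\Lambda_1+|y-y_0|),\qquad v(y)=O\big((\Lambda_1+|y-y_0|)^2\big).$$

Since $(\ln p_-)'\le u-y$ and $(\ln p_+)'\ge u'-y$,

$$p\,q(1-q)\le\min\{p_-,p_+\}\le p_0\,e^{-h|y-y_0|/3}.$$

Therefore $\int pq'\le L^{o(1)}p_0$ and $\int pvq'=\tilde O(p_0)$.

On $S=\{|y-y_0|\le1/\Lambda_1\}$, we have $q\asymp1-q\asymp1$, $p\asymp p_0$ and $\phi_u\asymp\phi(t)$. So $\int pvq'\ge c\,p_0\Delta^3/\Lambda_1$. With (19), these bounds give

$$L^{1-o(1)}p_0\le F(b)=\tilde O(p_0). \tag{24}$$

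One of $u,u'$ is at distance at least $\Delta/2$ from $y_0$, and $p_0=2p_-(y_0)=2p_+(y_0)$. By (22), $p_0=\tilde O(s\,w(b)e^{-\Delta^2/8})$. This proves the assertion about $F$.

Next, $q(y)\le e^{-\Delta(y_0-y)}$ for $y\le y_0$. For $y\ge u$, it follows that

$$g_-(y)\ge g_-(u)=g(u)-q(u)\lambda(u)=u-o(1).$$

Since $g=g_-+q\lambda$, we get $g-u\ge c\Delta$ on $S$. Likewise $u'-g\ge c\Delta$ on $S$. Apply (4) with $x=x'=b$, and keep only $S$:

$$\frac{\Delta^2\phi(t)^2}{\Lambda_1p_0}=O\Big(\frac{k^2\Delta}{w(b)}\Big).$$

Combining this with (24) and $F\le w\Psi$ eliminates $p_0$:

$$\phi(t)^2\le L^{-1+o(1)}k^2\Psi(b).$$

Finally, $(g-u)_+\le q\lambda$, and $q^2\phi_u\le\phi(t)e^{-h|y-y_0|/3}$ on both sides of $y_0$. Hence

$$\int(g-u)_+^2\phi_u=O(\Lambda_1^2/h)\,\phi(t)\le L^{o(1)}k\sqrt{\Psi(b)}.\qquad\blacksquare$$

***Proof of Lemma 8.*** Let $u$ be an action of cell $j$, and let $u^-=f(b_j+)$ and $u^+=f(b_{j+1}-)$. Since $g$ is nondecreasing,

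$$|g(u+Z)-u|\le(u^+-u^-)+(g(u^++Z)-u^+)_++(u^--g(u^-+Z))_+ .$$

Whenever (12) holds, Lemmas 6 and 7 therefore give

$$V(u)\le L^{o(1)}k\Big(\sqrt{\Psi(b_j)}+\sqrt{\Psi(b_{j+1})}\Big)+\tilde O(k^4s^2). \tag{25}$$

With $\Psi=O(\Lambda^2)$ and the initial value of $s$, this is $\tilde O(k)$. Corollary 2 now applies with $s=k^{-2/3}$. So (12) holds with this $s$, the last term of (25) is $o(k^2)$, and both $\sqrt\Psi/k$ and the cell lengths are $o(\kappa)$.

Fix $A$, and take $b$ and $D$ as in Lemma 5. There is a threshold in $[-R,R]$, so $\max\omega\Psi\ge k^2h^2/4$ and $D\ge h/2$. By (21) and (25), the actions used within distance $\kappa(b)\sqrt{\ln L}$ of $b$ have risk at most $L^{o(1)}k^2D=o(k^2D^2)$. Lemma 5 applies and gives $D\le\Lambda_1$.

As $A$ is arbitrary, $\Psi\le k^2\Lambda_1^2$ in the core, and (12) holds with $s=\Lambda_1$. Thus $f$ varies by $\tilde O(k^2)$ on each cell, and (25) gives $V=o(k^2L)$.

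The jump at $b$ has height $\Delta=(2-o(1))D$. Lemmas 5 and 7 give $c\,k^2\le F(b)/w(b)=\tilde O(e^{-\Delta^2/8})$. Hence $\Delta\le(4+o(1))h$, and every jump in $[-AR,AR]$ satisfies $\Delta_j\le2D\le(4+o(1))h$.

Conversely, minimizing over the value of $g$ at each $y$ gives the two-point bound

$$V(f(b_j-))+V(f(b_j+))\ge M(\Delta_j).$$

By (6), $\Delta_j\ge(4-o(1))h$. The leader's indifference at $b_j$ reads

$$2k^2\Delta_j\beta_j=V(f(b_j+))-V(f(b_j-)). \tag{26}$$

So $\beta_j=o(h)$, and (13) gives $\ell_j\sim4h\sim\Delta_*$. ∎

***Proof of Lemma 9.*** *Step 1: Localization.* Measure states, actions and observations from $b_j$. The prior density divided by $w_j$ is then $\exp(-\eta\zeta_jx-x^2/(2\sigma^2))$. In the posterior, keep only the cells $j+i$ with $|i|\le L-1$. In the integrals over $y$, keep only $|y|\le L$.

The discarded actions are at distance at least $cL^{3/2}$ from the retained observations. The discarded observations carry a Gaussian factor $e^{-cL^2}$; for $F$, use (19) and $pq(1-q)\le\min\{p_-,p_+\}$. By (16), (17) and $w_j=e^{-O(\Lambda^2)}$, the truncation changes $F(b_j)/w_j$ negligibly. The same is true of $V,V',V''$ on $|u|\le L/2$.

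The truncated quantities are functions of $\mathbf z_j$, and their formulas make sense for arbitrary data in $2\mathcal D$. Parametrize each cell by $\theta$. States, actions and cell lengths are affine in the data, with coefficients bounded by powers of $L$. The posterior weights are positive, and the derivatives of their logarithms are bounded by powers of $L$. Hence the posterior moments, and all the truncated quantities, are regular on $2\mathcal D$.

*Step 2: Adjacent cells.* Consider any data with $|\zeta|,\|\varphi_i\|\le2$ and $\delta_i,\beta_i=o(h)$. This covers both $2\mathcal D$ and the actual data. Let $c_i$ be the first action of cell $i$. We claim that, for $|u-c_j|\le2k\eta$,

$$V(u)=V_j^0+\tilde O(k^2\eta),\qquad \frac{F(b_j)}{w_j}=-\partial_3I_j+\tilde O(k^2\eta),\qquad V''(u)=2+\tilde O(k). \tag{27}$$

The corresponding estimate for $V$ holds in cell $j-1$, by the same argument.

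Let $c_{i-1}\le y\le c_i$, with $i\in\{j,j+1\}$. Cells other than $i-1$ and $i$ contribute $\tilde O(e^{-\Delta_*^2/2})=\tilde O(k^8)$, relative to the nearer of these two cells on the same side. Up to factors $1+\tilde O(\eta)$, the two cells contribute the densities $\ell^0_{i-1}\phi(y-c_i+\Delta_i)$ and $\ell_i^0\phi(y-c_i)$. These are the densities of the two-point model defining $I_i$. If $q^0$ is the posterior probability in that model of the action not belonging to cell $j$, then

$$|g(y)-u|=\Delta_i\,q^0(y)\,(1+\tilde O(\eta))+\tilde O(k\eta).$$

In the two-point model, the envelope theorem shows that the two risks are $\partial_1I$ and $\partial_2I$, and that the quantity $F$ equals $-\partial_3I$. Observations outside $[c_{j-1},c_{j+1}]$ contribute $\tilde O(k^8)$ to $V(u)$. Since $V_j^0=\tilde O(k^2)$, the triangle inequality in $L^2(\phi_u)$ gives $\sqrt{V(u)}=(V_j^0)^{1/2}+\tilde O(k\eta)$. This proves the first estimate.

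For the second, use (19). On $[c_{j-1},c_j]$, the function $pq'/w_j$ agrees with its two-point value up to a factor $1+\tilde O(\eta)$, and its integral is $\tilde O(k^2)$. There $v$ agrees with its two-point value up to $\tilde O(\eta)$. The remaining observations contribute $\tilde O(k^8)$.

The third estimate follows from $V(u)=\tilde O(k^2)$ and

$$V''(u)=2-4\int(g-u)(y-u)\phi_u+\int(g-u)^2\big((y-u)^2-1\big)\phi_u .$$

By (18), $f$ is the inverse of $u\mapsto u+V'(u)/(2k^2)$ on each cell. This proves the assertion about the slope.

*Step 3: The actual data lie in $\mathcal D$.* By Lemma 3, the states more than $R$ beyond $b_j$ contribute negligibly to $\mathcal A\Psi(b_j)$. The integral of $|w''|$ beyond $b_j$ is $\tilde O(w_j/\sigma)$. Therefore

$$\mathcal A\Psi(b_j)=\mathcal A\bar\Psi(b_j)+\tilde O(k^2/\sigma), \tag{28}$$

where $\bar\Psi$ equals the mean of $\Psi$ on each cell within that distance, and equals $\mathcal E_*$ elsewhere.

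By Lemma 8, $\Psi(b_j)\sim k^2\Delta_*^2/4$ and $\bar\Psi\sim k^2\Delta_*^2/12$. So (10) gives

$$F(b_j)/w_j\sim k^2\Delta_*^2/6=-\Delta_*M'(\Delta_*).$$

With (27), this yields $M'(\Delta_j)\sim M'(\Delta_*)$, and (6) gives $\delta_j=o(L^{-1/2})$. Consequently $V_j^0\sim M(\Delta_*)\asymp k^2$, and (26) gives $\beta_j=o(L^{-1/2})$.

*Step 4: The remainders are regular.* The Landau–Kolmogorov inequality states that, in the supremum norm on $[-1,1]$,

$$\|G^{(i)}\|\le C_N\big(\|G\|+\|G\|^{1-i/N}\|G^{(N)}\|^{i/N}\big)\qquad(i<N).$$

Apply it along segments, with $N$ arbitrarily large, and polarize. It shows that if $G$ is regular and $\tilde O(k^a)$ on $2\mathcal D$ for a fixed $a$, then $k^{-a}G$ is regular on $\mathcal D$.

Now insert (27) and $\Psi(x)=k^2(x-f(x))^2+V(f(x))$ into (10), (26) and the definition of $K_j$. This gives the first three equations of (14), with regular remainders. Subtracting the first-order conditions (18) at $b_j+\theta\ell_j$ and at $b_j+$ gives the fourth:

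$$\varphi_j(\theta)=\frac{2\eta\,\theta\,\ell_j}{2k^2+\int_0^1V''\big(c_j+\tau k\eta\,\varphi_j(\theta)\big)\,d\tau}.$$

Finally, by (10), $w\,\mathcal A\Psi=w\Psi-F$ has derivative $\Psi w'$ on the whole line. Thus

$$w_jH_j-w_{j+1}H_{j+1}=\frac1{k^2\sigma^2}\int_{b_j}^{b_{j+1}}x\,(\Psi-\mathcal E_*)\,w\,dx .$$

Writing $x=b_j+(x-b_j)$ gives (15). ∎

***Proof of Lemma 10.*** For constant data $\Delta_i=\Delta$ and $\beta_i=\beta$, homogeneity of $I$ gives $V_j^0=M(\Delta)$ and $\partial_3I_j=\Delta M'(\Delta)$. Hence

$$G_3=\Delta\beta^2+k^{-2}\Delta\big(\mathcal E(\Delta)-\mathcal E_*\big)\quad\text{for constant data}. \tag{29}$$

Since $\mathcal E'(\Delta_*)=0$, all three functions $G_1,G_2,G_3$ vanish at $\delta=\beta=0$. By (5)–(7), their first derivatives on $\mathcal D$ satisfy the following bounds.

- $\partial G_1/\partial\delta_j\asymp L^{3/2}$, and every other derivative of $G_1$ is $O(L^{1/2})$.
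- The derivatives of $G_2$ are $O(1)$ in each $\delta_i$ and $O(1/L)$ in each $\beta_i$.
- The derivatives of $G_3$ are $O(L)$.

Put $r_j=|\delta_j|+L^{-1/2}|\beta_j|$. Fix $A$, and let $\Sigma$ be the maximum of $\omega(b_j)r_j$ over $|b_j|\le(A+1)R$. Since $\omega$ is negligible outside that range, $r_i\le(\Sigma+\eta)/\omega(b_i)$ for $|b_i|\le(A+3)R$.

The mean of $(\Psi-\mathcal E_*)/k^2$ on cell $i$ is $K_i/\ell_i+\tilde O(1/\sigma)$. Also $\mathcal A(1/\omega)\le2/\omega$, as in the proof of Lemma 5. So (28), (14) and the bound for $G_3$ give

$$\omega(b_j)|H_j|\le O(L)\,\Sigma+\tilde O(\eta)\quad\text{for }|b_j|\le(A+1)R .$$

The first two equations of (14) then yield

$$\omega(b_j)|\delta_j|\le O(L^{-1/2})\,\Sigma+\tilde O(\eta),\qquad \omega(b_j)|\beta_j|\le O(1)\,\Sigma+\tilde O(\eta).$$

Thus $\Sigma\le O(L^{-1/2})\,\Sigma+\tilde O(\eta)$, and $\Sigma=\tilde O(\eta)$. We already know that $\varphi_j=\tilde O(\eta)$. ∎

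***Proof of Lemma 11.*** The classes $\mathcal U_n$ are closed under sums and products. Also $\eta\,\mathcal U_n\subset\mathcal U_{n+1}$, and $1/\sigma=O(\eta^2)$ by (2). Lemma 10 says that $z\in\eta\,\mathcal U_0$. Assume $z\in\eta\,\mathcal U_n$. We prove the formula for $J(f)$ and show that $z\in\eta\,\mathcal U_{n+1}$.

*Step 1: Shifts and regular functions.* For $|i|\le L^3$, the difference $t_{j+i}-t_j$ is $\pm1/\sigma$ times a sum of $|i|$ cell lengths. By (13), each length is a universal polynomial in the two adjacent values of $t$, up to $\tilde O(\eta^{n+1})$. Substitute this relation into itself, starting from $t_{j+i}\approx t_j$. Each round gains a factor $\tilde O(1/\sigma)$, until the error from the lengths is reached. After $n+1$ rounds, $(t_{j+i})_j\in\mathcal U_{n+1}$, uniformly in $i$.

Hence $\mathcal U_m$ is invariant under these shifts for $m\le n+1$. In particular, $\mathbf z_j$ and $\ell_j-\Delta_*$ lie in $\eta\,\mathcal U_n$. For a regular function $G$, Taylor's formula now gives

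$$G(\mathbf z_j)\in\mathcal U_{n+1},\qquad G(\mathbf z_j)-G(0)-DG(0)\,\mathbf z_j\in\eta\,\mathcal U_{n+1}. \tag{30}$$

By (14), $\varphi\in\eta\,\mathcal U_{n+1}$.

*Step 2: A summation formula.* Let $m_j=\mathbb P(b_j\le X<b_{j+1})$. For every real sequence $a\in\mathcal U_{n+1}$, there are a universal constant $\mu$ and a universal polynomial $Q$ such that

$$w_ja_j=\mu\,m_j+\sigma\big[w_jQ(t_j)-w_{j+1}Q(t_{j+1})\big]+\tilde O(\eta^{n+1}w_j). \tag{31}$$

To see this, let $P$ be the polynomial representing $a$. Its Hermite expansion gives $P(t)/\Delta_*=\mu^0+tQ^0(t)-(Q^0)'(t)$, with $\mu^0$ and $Q^0$ universal. For these choices, the first two terms on the right of (31) add up to

$$\frac1{\Delta_*}\int_{b_j}^{b_{j+1}}P(x/\sigma)\,w(x)\,dx=\frac{w_j}{\Delta_*}\int_0^{\ell_j}P(t_j+x/\sigma)\,e^{-t_jx/\sigma-x^2/(2\sigma^2)}\,dx .$$

Since $\ell_j-\Delta_*\in\eta\,\mathcal U_n$, this differs from $w_ja_j$ by $\eta w_ja_j'$ with $a'\in\mathcal U_n$. Repeat the construction with $a'$. After $n+1$ steps we obtain (31).

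Sum (31) over $|b_j|\le R$. The bracket telescopes to a negligible quantity, $\sum m_j$ differs negligibly from $1$, and $\sum w_j=O(1)$. So $\sum w_ja_j=\mu+\tilde O(\eta^{n+1})$. By Property 1 and Lemma 3,

$$J(f)=\mathbb E\,\Psi(X)=\mathcal E_*+k^2\sum_{|b_j|\le R}w_jK_j+\text{negligible}. \tag{32}$$

Since $K\in\mathcal U_{n+1}$ by (14) and (30), the formula for $J(f)$ follows.

*Step 3: The averages $H_j$.* By (29), the linear form $DG_3(0)$ vanishes on constant data. It is therefore a difference:

$$DG_3(0)\,\mathbf z_j=B_{j+1}-B_j .$$

Here $B_j$ is a fixed linear combination of the $\delta_{j+i}$ and $\beta_{j+i}$ with $|i|\le2$, with coefficients $O(L)$. In particular, $B\in\eta\,\mathcal U_n$.

Put $\hat H_j=H_j+t_jB_j/\sigma$. By (14), (15) and (30),

$$\frac{\sigma}{w_j}\big(w_j\hat H_j-w_{j+1}\hat H_{j+1}\big)-\Big(t_j-\frac{w_{j+1}}{w_j}t_{j+1}\Big)B_{j+1}\in\eta\,\mathcal U_{n+1}.$$

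The factor multiplying $B_{j+1}$ lies in $\sigma^{-1}\mathcal U_n$. Hence

$$w_j\hat H_j-w_{j+1}\hat H_{j+1}=\eta\,\sigma^{-1}w_ja_j\quad\text{for some }a\in\mathcal U_{n+1}.$$

Take $\mu$ and $Q$ from (31) for this $a$, and let $W_j=w_j(\hat H_j/\eta-Q(t_j))$. Then

$$\sigma(W_j-W_{j+1})=\mu\,m_j+\tilde O(\eta^{n+1}w_j),\qquad W_j=\tilde O(w_j).$$

Summing over $|b_j|\le R$ shows that $\mu=\tilde O(\eta^{n+1})$. Next, sum from a given $j$ away from the origin, over a distance $R$. The weights in this sum total $\tilde O(\sigma w_j)$, and the last $W$ is negligible relative to $w_j$. So $W_j=\tilde O(\eta^{n+1}w_j)$. Thus $\hat H$, and with it $H$, lies in $\eta\,\mathcal U_{n+1}$.

*Step 4: Closing the induction.* By (14), (30) and Step 3, both $DG_1(0)\,\mathbf z_j$ and $\beta_j-DG_2(0)\,\mathbf z_j$ lie in $\eta\,\mathcal U_{n+1}$. Divide the first by the coefficient of $\delta_j$. We obtain

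$$(\delta,\beta)=\mathcal T(\delta,\beta)+a,\qquad a\in\eta\,\mathcal U_{n+1},$$

where $\mathcal T$ is linear, independent of $f$, commutes with shifts and involves only indices at distance at most $2$. By the derivative bounds in the proof of Lemma 10, its norm with respect to $\sup_jr_j$ is at most $\frac12$.

Substitute this equation into itself $\lceil L^2\rceil$ times. The term containing $(\delta,\beta)$ becomes negligible. The other terms are shifts of $a$ by at most $L^3$ places, with coefficients $\tilde O(1)$. By Step 1, $(\delta,\beta)\in\eta\,\mathcal U_{n+1}$. ∎

***Proof of Theorem 1.*** Under (2), $\tilde O(\eta)=O(k^{1/3})$. Parts i) and ii) follow from Lemma 10 and (13), and part iii) from Lemma 9. By (14) and Lemma 10, $K_j=\tilde O(\eta)$, so (32) gives the cost. ∎

***Proof of Theorem 2.*** A global minimizer $f^*$ exists [1] and is a mean-square local minimum. By Lemma 1, we may take both $f$ and $f^*$ to be stable equilibria. Lemma 11 applies to both with the same $\mu_N$. Therefore

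$$J(f)-J^*=\tilde O(\eta^{N+1})=\tilde O\big(\sigma^{-\varepsilon(N+1)/2}\big)$$

for every $N$. Choose $N$ with $\varepsilon(N+1)/2>n$. ∎

***Proof of Corollary 1.*** The functional $J$ is continuous on $L^2(w)$. For upper semicontinuity at $f$, keep its follower $g$, which is continuous and grows at most linearly. For lower semicontinuity, apply Fatou's lemma to the estimation cost $\int pv$, whose integrand converges pointwise. Also $J(\mathcal Bf)\le J(f)$. In part ii), these facts give $J(f')\ge J(f)$ for every $f'$ in the neighborhood, so Theorem 2 applies.

For part i), the costs $J(f_i)$ are nonincreasing. On $\{J\le J(f_0)\}$, the second moment of $U$ is bounded, and hence so are $\Gamma(0)$ and $V(0)$. Comparison with the action $0$ gives $|\mathcal Bf(x)|\le2|x|+C$ on this set. Best responses are nondecreasing, so by Helly's theorem and dominated convergence, $(f_i)$ has a limit point in $L^2(w)$.

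Suppose $f$ is not a mean-square local minimum. Then $J(f+\xi)<J(f)$ for some $\xi$ in the support of the experiments. By continuity, there are a neighborhood $O$ of $f$ and $\gamma>0$ such that each step taken from $O$ lowers the cost by at least $\gamma$ with probability at least $\gamma$. The expected number of visits to $O$ is thus at most $J(f_0)/\gamma^2$.

Since $L^2(w)$ is separable, countably many such neighborhoods cover all strategies that are not local minima. Almost surely, then, every limit point of $(f_i)$ is a local minimum. Theorem 2 and the continuity of $J$ complete the proof. ∎

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

[2] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," *Lecture Notes in Control and Information Sciences*, vol. 241, pp. 281–293, 1999.

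[3] P. Grover, S. Y. Park, and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Autom. Control*, vol. 58, pp. 2189–2204, 2013.

[4] M. Baglietto, T. Parisini, and R. Zoppoli, "Numerical solutions to the Witsenhausen counterexample by approximating networks," *IEEE Trans. Autom. Control*, vol. 46, pp. 1471–1477, 2001.

[5] J. T. Lee, E. Lau, and Y.-C. Ho, "The Witsenhausen counterexample: A hierarchical search approach for nonconvex optimization problems," *IEEE Trans. Autom. Control*, vol. 46, pp. 382–397, 2001.

[6] N. Li, J. R. Marden, and J. S. Shamma, "Learning approaches to the Witsenhausen counterexample from a view of potential games," in *Proc. 48th IEEE CDC*, 2009, pp. 157–162.

[7] J. Kron, A. Gattami, T. J. Oechtering, and M. Skoglund, "Iterative source-channel coding approach to Witsenhausen's counterexample," arXiv:1205.4563.

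[8] M. Mehmetoglu, E. Akyol, and K. Rose, "A deterministic annealing approach to Witsenhausen's counterexample," in *Proc. IEEE ISIT*, 2014.

[9] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," in *Proc. 50th IEEE CDC*, 2011, pp. 5732–5737.

[10] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853.

[11] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample," arXiv:2612.29310.

[12] S. R. Etesami and B. Touri, "Witsenhausen's counterexample: The optimal controller is either linear or has no closed form," arXiv:2612.45026.

[13] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," *IEEE Trans. Autom. Control*, vol. 62, pp. 2360–2373, 2017.

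[14] A. Ajorlou and A. Jadbabaie, "Local optimality of almost piecewise-linear quantizers for Witsenhausen's problem," arXiv:1604.03806.

[15] J. Farrell, "Meaning and credibility in cheap-talk games," *Games Econ. Behav.*, vol. 5, pp. 514–531, 1993.

[16] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, pp. 1647–1684, 2009.

[17] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.
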